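\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\slack}{\sigma_T}
\newcommand{\arbal}{\textsc{arbal}}
\newcommand{\iwal}{\textsc{iwal}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Analysis of Adaptive Region-Based Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization and label complexity guarantees of \arbal, the adaptive region-based active learning algorithm of Cortes, DeSalvo, Gentile, Mohri and Zhang (2020). One deviation inequality, which we derive from Hoeffding's lemma, serves both phases of the algorithm, and the rest of the argument is deterministic. The proof applies to the unchanged algorithm and improves both bounds. The excess error loses a factor $4\sqrt K$, where $K$ is the number of regions, and each bound loses its additive lower-order term.
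\end{abstract}

\section{Introduction}

When labels are expensive, a learner can reduce its cost by choosing which ones to request. A well-studied way to choose is to keep a set of plausible hypotheses and to query where they disagree. This idea was introduced for separable problems by \citet{cal} and extended to noisy ones by \citet{a2}, and \citet{hanneke} measured its cost by the disagreement coefficient. The \iwal\ algorithm of \citet{iwal} carries it over to any bounded loss by importance weighting.

Region-based algorithms learn a separate hypothesis on each cell of a partition of the input space. In \citet{rbal} the partition is given. The \arbal\ algorithm of \citet{arbal} first grows it from the labels it requests, and then runs \iwal\ on each region. The main result of that paper, its Theorem~3, says that if \arbal\ produces $K$ regions with splitting threshold $\gamma$, then its error and its label complexity are governed by $R^*-\gamma(K-1)$ in place of the best-in-class error $R^*$.

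The only proof of this theorem that we know is the original one, which works region by region. It proves a uniform deviation bound for the splits. It then imports the guarantees of \iwal\ and makes them uniform over partitions. This gives an intermediate theorem in terms of the random number of samples in each region. Finally, it removes these numbers with a lower and an upper Chernoff bound, which must again hold for a data-dependent partition. Are all these stages needed?

We show that one deviation bound is enough. The slack term of \arbal\ already pays for an entire tree with hypotheses at all its leaves, so we state the bound for such piecewise predictors, on any node of the tree and any interval of rounds. At an internal node, it certifies the split. At a leaf, it protects the best hypothesis from pruning. At the \emph{root}, it bounds the error over all regions at once. The number of samples at the root is just the number of rounds, so no random sample size is left to estimate.

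Several ingredients come from earlier work. The induction showing that the best hypothesis survives, and the passage from error to query probability, are due to \citet{iwal}. We use the latter with the distance of \citet{graphs}, and we reprove both. Piecewise predictors on a fixed partition appear in \citet{rbal,arbal} as a class on which \iwal\ could be run, whereas we use them to analyze \arbal\ itself. To handle real thresholds we use quantile brackets, as in the classical proof of the Glivenko--Cantelli theorem, and we place the bracket inside an exponential moment, a device familiar from likelihood ratio inequalities \citep{ws}.

A related line of work gives general bounds for importance-weighted learning from adaptively collected data, by chaining \citep{bibaut} or by information theory \citep{ff}. These assume bounds on the importance weights, which \arbal\ does not provide. Moreover, an inequality with an unspecified constant would not suffice here, since the constant is written into the splitting test. The disagreement coefficient of decision trees is studied by \citet{trees}; our bounds involve only coefficients of the base class.

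In summary, we prove a stronger form of the theorem (Theorem~\ref{thm:main}), and Hoeffding's lemma is the only result we quote. Section~\ref{sec:scenario} fixes notation. Section~\ref{sec:alg} describes the algorithm and states what each phase achieves. Section~\ref{sec:theory} states the theorem and compares it with the original. All proofs are in Appendix~\ref{app:proofs}.

\section{Learning scenario}
\label{sec:scenario}

Examples $(x_t,y_t)$, $t\in[T]=\{1,\dots,T\}$, are drawn i.i.d.\ from a distribution on $\cX\times\cY$, where $\cX\subseteq\mathbb R^D$ and $\cY=\{-1,+1\}$. The hypothesis set $\cH$ is finite, and the loss $\ell$ takes values in $[0,1]$. We write $\ell_t(h)=\ell(h(x_t),y_t)$.

In round $t$ the learner sees $x_t$ and computes $p_t\in[0,1]$ from $x_t$ and its past observations. It tosses a fresh coin $Q_t\in\{0,1\}$ of bias $p_t$, and receives $y_t$ if $Q_t=1$. We set $Q_t/p_t=0$ when $p_t=0$. The $\sigma$-algebra $\cF_t$ is generated by $(x_s,y_s,Q_s)_{s\le t}$.

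For a region $B\subseteq\cX$, let $\Pr(B)$ be its probability, which the learner is assumed to know, as in \citet{arbal}. Let $R_B(h)=\E[\ell(h(x),y)\mid x\in B]$, with $R_B=0$ if $\Pr(B)=0$. Fix a minimizer $h_B^*$ of $R_B$ over $\cH$, and put $R_B^*=R_B(h_B^*)$. For $B=\cX$ we write $R$, $h^*$ and $R^*$. For an interval of rounds $I\subseteq[T]$, let
\[
 n_{B,I}=|\{s\in I: x_s\in B\}|,
 \qquad
 L_{B,I}(h)=\frac1{n_{B,I}}\sum_{s\in I:\,x_s\in B}\frac{Q_s}{p_s}\,\ell_s(h),
\]
with $L_{B,I}=0$ if $n_{B,I}=0$. In subscripts, $t$ stands for the interval $[t]$, and $k$ for the region $\cX_k$.

\section{Algorithm}
\label{sec:alg}

The parameters of \arbal\ are a cap $\kappa\ge1$ on the number of regions, a cap $\tau\le T$ on the length of the first phase, thresholds $\gamma_t>0$, and a confidence $\delta\in(0,1)$. Its slack term is
\[
 \slack=\kappa D\log\frac{8T^3|\cH|^3\kappa D}{\delta}.
\]
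The algorithm maintains a partition of $\cX$ and a subset of $\cH$ for each region. It starts with the single region $\cX$ and the set $\cH$. If $x_t$ falls in a region whose current set is $G$, then $p_t=w_G(x_t)$, where
\[
 w_G(x)=\max_{h,h'\in G,\;y\in\cY}\big[\ell(h(x),y)-\ell(h'(x),y)\big].
\]
After the query, the algorithm takes a step of the \emph{split phase} if $t\le\tau$ and there are fewer than $\kappa$ regions. Otherwise it takes a step of the \emph{\iwal\ phase}. Ties are broken arbitrarily throughout.

\subsection{Split phase}

Let $B$ be the region containing $x_t$. A coordinate $d\in[D]$ and a threshold $c\in\mathbb R$ \emph{cut} $B$ into $B_l=\{x\in B:x[d]\le c\}$ and $B_r=B\setminus B_l$. The algorithm finds the cut that maximizes
\begin{equation}\label{eq:gap}
 \Pr(B)\bigg[\min_{h\in\cH}L_{B,t}(h)-\min_{h,h'\in\cH}L_{B,t}\big(1_{B_l}h+1_{B_r}h'\big)-\sqrt{\frac{2\slack}{n_{B,t}}}\,\bigg].
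\end{equation}
If the maximum is at least $\gamma_t$, it replaces $B$ by $B_l$ and $B_r$. Every region keeps the full set $\cH$ during this phase.

To state the deviation bound, call a \emph{tree} a sequence of at most $\kappa-1$ cuts, starting from $\cX$, each applied to one of the current regions. Its \emph{nodes} are all the regions that occur, including the root $\cX$, and its \emph{leaves} are the final ones. A \emph{predictor} on the tree is a function that agrees on each leaf with some member of $\cH$. A pair of predictors $f,g$ is \emph{admissible} on $I$ if $|\ell_s(f)-\ell_s(g)|\le p_s$ for all $s\in I$.

\begin{lemma}\label{lem:dev}
There is an event $\cE$ of probability at least $1-\delta$ on which the following holds. For every tree, every node $B$ of it, every interval $I\subseteq[T]$ with $n_{B,I}\ge1$, and every pair $f,g$ of predictors on the tree that is admissible on $I$,
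\[
 \Big|\big[L_{B,I}(f)-L_{B,I}(g)\big]-\big[R_B(f)-R_B(g)\big]\Big|\le\sqrt{\frac{2\slack}{n_{B,I}}}.
\]
\end{lemma}

The proof does not use the rule by which $p_t$ is chosen, so the lemma applies to both phases. Let $\cX_1,\dots,\cX_K$ be the final regions of \arbal, and let
\[
 h^\circ=\sum_{k=1}^K1_{\cX_k}h_k^*
\]
be the best predictor on the final tree. Applying the lemma at the internal nodes gives the following.

\begin{corollary}\label{cor:split}
On $\cE$, we have $R(h^\circ)\le R^*-\sum_t\gamma_t$, where the sum is over the $K-1$ rounds in which a split occurs.
\end{corollary}

\subsection{IWAL phase}

The partition is now fixed. Let $\cH_{k,t}$ be the set in force on $\cX_k$ after round $t$, so that $\cH_{k,t}=\cH$ for $t=0$ and throughout the split phase. When $x_t\in\cX_k$, the algorithm sets
\begin{equation}\label{eq:update}
 \cH_{k,t}=\bigg\{h\in\cH_{k,t-1}:\ L_{k,t}(h)\le\min_{h'\in\cH_{k,t-1}}L_{k,t}(h')+\sqrt{\frac{8\slack}{n_{k,t}}}\,\bigg\},
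\end{equation}
and leaves the other sets unchanged. The output $\widehat h_T$ agrees on each $\cX_k$ with a minimizer of $L_{k,T}$ over $\cH_{k,T}$.

We follow all regions together, through the decreasing sets of surviving predictors
\[
 V_t=\Big\{\sum_{k=1}^K1_{\cX_k}h_k:\ h_k\in\cH_{k,t}\Big\}.
\]
If $x_s\in\cX_k$, then $p_s$ is computed from $\cH_{k,s-1}$. Hence
\begin{equation}\label{eq:adm}
 \text{every pair in $V_{t-1}$, and so every pair in $V_t$, is admissible on $[t]$.}
\end{equation}

\begin{lemma}\label{lem:iwal}
On $\cE$, we have $h^\circ\in V_t$ for all $t\le T$. Moreover, for $\tau<t\le T$ and every $g\in V_t$,
\[
 R(g)\le R(h^\circ)+\sqrt{\frac{32K\slack}{t-\tau}}.
\]
\end{lemma}

The first claim comes from Lemma~\ref{lem:dev} at the leaves, and the second from Lemma~\ref{lem:dev} at the root.

\section{Theoretical analysis}
\label{sec:theory}

For a region $B$ of positive probability, let $\rho_B(f,g)=\E\big[|\ell(f(x),y)-\ell(g(x),y)|\bigm| x\in B\big]$. The disagreement coefficient $\theta_B\in[0,\infty]$ is the least value such that, for all $r>0$,
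\[
 \E\bigg[\max_{h\in\cH:\,\rho_B(h,h_B^*)\le r}\ \max_{y\in\cY}\big|\ell(h(x),y)-\ell(h_B^*(x),y)\big|\ \bigg|\ x\in B\bigg]\le\theta_B\,r.
\]
We put $\theta_B=0$ if $\Pr(B)=0$, and we read $\infty\cdot0$ as $\infty$. Let $\theta=\theta_\cX$, $\theta_{\max}=\max_{k\in[K]}\theta_k$ and $r_0=\max_{h\in\cH}\rho_\cX(h,h^*)$. The label complexity is $\tau_T=\sum_{t=1}^T\E[p_t\mid\cF_{t-1}]$.

\subsection{ARBAL with a fixed $\gamma$}

\begin{theorem}\label{thm:main}
Run \arbal\ for $T$ rounds with $\gamma_t=\gamma$. Let $K$ be the number of regions it produces, and let $R_U=R^*-\gamma(K-1)$. With probability at least $1-\delta$, we have simultaneously $R(h^\circ)\le R_U$ and
\begin{align}
 R(\widehat h_T)&\le R_U+\sqrt{\frac{2\slack}{T}},\label{eq:gen}\\
 \tau_T&\le\min\{2\theta r_0,1\}\,\tau+4\theta_{\max}\Big[(T-\tau)R_U+\sqrt{32K\slack(T-\tau)}\,\Big].\label{eq:label}
\end{align}
\end{theorem}

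Theorem~3 of \citet{arbal} asserts that each of the following holds with probability at least $1-\delta$:
\begin{align*}
 R(\widehat h_T)&\le R_U+\sqrt{\frac{32K\slack}{T}}+\frac{16K\slack}{T},\\
 \tau_T&\le\min\{2\theta r_0,1\}\,\tau+4\theta_{\max}\Big[(T-\tau)R_U+8\sqrt{K\slack(T-\tau)}\,\Big]+\sqrt{32}\,K\slack.
\end{align*}
Both follow from Theorem~\ref{thm:main} term by term, since $K\ge1$ and $\sqrt{32}<8$.

The original proof also uses two conditions that are not in its statement. The first is $T\ge4\slack/\min_k\Pr(\cX_k)$. The second is $4\theta_k\le1$, which is restrictive: if $r=\rho_k(h,h_k^*)>0$ for some $h\in\cH$, then the definition at this $r$ gives $\theta_k\ge1$. Both conditions enter when the regional sample sizes are removed, and our proof has no such step. Finally, the original proof passes from a grid of thresholds to all real thresholds by appeal to the Lipschitz continuity of $\ell$. A predictor can jump at a threshold, so this passage needs a further argument. The proof of Lemma~\ref{lem:dev} supplies one, with no continuity assumption.

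\subsection{ARBAL with adaptive $\gamma_t$}

The values $\gamma_t$ enter the analysis only through Corollary~\ref{cor:split}, and that corollary allows them to depend on the data. Theorem~\ref{thm:main} therefore holds for adaptive $\gamma_t$ too, with the same proof and with $R_U=R^*-\sum_t\gamma_t$, summed over the rounds in which a split occurs.

\section{Conclusion}

The guarantees of \arbal\ follow from one inequality, read at the internal nodes, the leaves and the root of its tree. The algorithm learns each region separately, but its error is easier to bound for the predictor as a whole. Doing so removes the need to control regional sample sizes, and it shows that the excess error depends on the number of regions only through the cap $\kappa$ in the slack term.

\appendix
\section{Proofs}
\label{app:proofs}

We use Hoeffding's lemma \citep{hoeffding} in this form: if $Z\in[-1,1]$ has mean $m$, then $\E\, e^{\lambda(Z-m)}\le e^{\lambda^2/2}$ for every real $\lambda$.

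\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dev}}]
By admissibility the left side is at most $2$. This settles the case $T=1$, since $\slack\ge\log8>2$, so let $T\ge2$. By symmetry in $f$ and $g$ we may drop the absolute value. By adding redundant cuts we may assume that every tree has exactly $\kappa-1$ cuts. Call a tree together with a choice of $B,f,g$ a \emph{test}.

\medskip\noindent\emph{One test.}
Fix a test and $\lambda>0$. Put $m=R_B(f)-R_B(g)$ and $\Delta_s=\ell_s(f)-\ell_s(g)$, and define
\[
 Z_s=\begin{cases}(Q_s/p_s)\,\Delta_s&\text{if }|\Delta_s|\le p_s,\\ \Delta_s&\text{otherwise,}\end{cases}
 \qquad
 \phi_s=1_{x_s\in B}\Big(\lambda(Z_s-m)-\frac{\lambda^2}2\Big).
\]
In both cases $|Z_s|\le1$ and $\E[Z_s\mid\cF_{s-1},x_s,y_s]=\Delta_s$. Thus $Z_s$ has mean $m$ given $\cF_{s-1}$ and $x_s\in B$. With Hoeffding's lemma, we get
\begin{equation}\label{eq:mgf}
 \E[e^{\phi_s}\mid\cF_{s-1}]\le1
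 \qquad\text{and}\qquad
 \phi_s\le\max\{0,\,2\lambda-\lambda^2/2\}\le2.
\end{equation}
If $f,g$ is admissible on $I$ and $\lambda=\sqrt{2\slack/n_{B,I}}$, then the inequality $\sum_{s\in I}\phi_s\le\slack$ rearranges to $L_{B,I}(f)-L_{B,I}(g)-m\le\lambda$, which is the claim. It therefore suffices to show that, with probability at least $1-\delta$, we have $\sum_{s\in I}\phi_s\le\slack$ for all tests, all intervals $I$ and all $\lambda\in\{\sqrt{2\slack/n}:n\in[T]\}$.

\medskip\noindent\emph{Tests with nearby thresholds.}
For $d\in[D]$ and $0<j<8T$, let $q_{d,j}=\min\{c:\Pr(x[d]\le c)\ge j/(8T)\}$. Put $q_{d,0}=-\infty$ and $q_{d,8T}=+\infty$. Each slab $\{x:q_{d,j}<x[d]<q_{d,j+1}\}$ has probability at most $1/(8T)$. Outside this slab, the truth of $x[d]\le c$ is the same for all thresholds $c\in[q_{d,j},q_{d,j+1})$.

Describe a test by listing, for each cut, the index of the region being cut, the coordinate and the threshold, followed by the index of the node $B$ and the hypotheses that $f$ and $g$ use on each leaf. The \emph{type} of the test is this list with each threshold replaced by the index $j$ of its interval.

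Fix a type and $\lambda$. Let $A$ be the union of the $\kappa-1$ slabs of the type, and let $m_0$ be the infimum of $m$ over its tests. If $x_s\notin A$, then $1_{x_s\in B}$ and $Z_s$ are the same for all these tests. So the variable
\[
 \psi_s=\begin{cases}1_{x_s\in B}\big(\lambda(Z_s-m_0)-\lambda^2/2\big)&\text{if }x_s\notin A,\\ 2&\text{if }x_s\in A\end{cases}
\]
does not depend on which test of the type is used. Every such test satisfies $\phi_s\le\psi_s$, and also $\psi_s\le\phi_s+\lambda(m-m_0)$ when $x_s\notin A$. Applying \eqref{eq:mgf} along a sequence of tests with $m\to m_0$, and using $e^2<8$, we obtain
\[
 \E[e^{\psi_s}\mid\cF_{s-1}]\le1+e^2\,\Pr(A)\le e^{(\kappa-1)/T}.
\]
Hence $\E\exp(\sum_{s\in I}\psi_s)\le e^{\kappa-1}$ for each interval $I$, and Markov's inequality gives $\Pr(\sum_{s\in I}\psi_s>\slack)\le e^{\kappa-1-\slack}$.

\medskip\noindent\emph{Union bound.}
There are at most $(8\kappa DT)^{\kappa-1}\cdot2\kappa\cdot|\cH|^{2\kappa}$ types, $T^2$ intervals and $T$ values of $\lambda$. Let $\cE$ be the event that $\sum_{s\in I}\psi_s\le\slack$ for all of them. Since $e\le T^2$,
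\[
 1-\Pr(\cE)\le(8e\kappa DT)^{\kappa-1}\cdot2\kappa T^3\,|\cH|^{2\kappa}\,e^{-\slack}
 \le\big(8\kappa DT^3|\cH|^2\big)^{\kappa}e^{-\slack}\le\delta.\qedhere
\]
\end{proof}

From here on we work on the event $\cE$.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:split}}]
Suppose that $B$ is split in round $t$, and let $h,h'$ attain the second minimum in \eqref{eq:gap}. Let $g$ equal $h$ on $B_l$ and $h'$ elsewhere. Nothing has been pruned yet, so the pair $h_B^*,g$ is admissible on $[t]$. The splitting test and Lemma~\ref{lem:dev} at $B$ give
\[
 \gamma_t\le\Pr(B)\big[R_B^*-R_B(g)\big]\le\Pr(B)R_B^*-\Pr(B_l)R_{B_l}^*-\Pr(B_r)R_{B_r}^*.
\]
Summed over the splits, the right side telescopes to $R^*-R(h^\circ)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:iwal}}]
Clearly $h^\circ\in V_0$. Suppose that $h^\circ\in V_{t-1}$ and that round $t$ updates region $k$. By \eqref{eq:adm}, Lemma~\ref{lem:dev} at $\cX_k$, and the optimality of $h_k^*$, every $g\in V_{t-1}$ satisfies $L_{k,t}(h^\circ)-L_{k,t}(g)\le\sqrt{2\slack/n_{k,t}}$. So $h_k^*$ passes \eqref{eq:update}, and $h^\circ\in V_t$.

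Now let $t>\tau$, $g\in V_t$ and $I=\{\tau+1,\dots,t\}$. Define $g'\in V_t$ to equal $g$ on the regions that received a point during $I$, and $h^\circ$ on the others. Then $L_{\cX,I}(g)=L_{\cX,I}(g')$. If $\cX_k$ received a point during $I$, then the last such point triggered \eqref{eq:update}, and the sample in $\cX_k$ has not changed since. For these regions, therefore, $L_{k,t}(g)-L_{k,t}(h^\circ)\le\sqrt{8\slack/n_{k,t}}$. As $\sum_kn_{k,t}=t$, the Cauchy--Schwarz inequality gives
\[
 L_{\cX,t}(g')-L_{\cX,t}(h^\circ)\le\frac1t\sum_{k=1}^K\sqrt{8\slack n_{k,t}}\le\sqrt{\frac{8K\slack}t}.
\]
By \eqref{eq:adm}, we may apply Lemma~\ref{lem:dev} at the root, to $g,g'$ on $I$ and to $g',h^\circ$ on $[t]$. Adding the two bounds,
\[
 R(g)-R(h^\circ)\le\sqrt{\frac{2\slack}{t-\tau}}+\sqrt{\frac{8K\slack}t}+\sqrt{\frac{2\slack}t}\le\sqrt{\frac{32K\slack}{t-\tau}}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
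Corollary~\ref{cor:split} gives $R(h^\circ)\le R_U$. Since $TL_{\cX,T}=\sum_kn_{k,T}L_{k,T}$, the output $\widehat h_T$ minimizes $L_{\cX,T}$ over $V_T$, and $V_T$ contains $h^\circ$. By \eqref{eq:adm} and Lemma~\ref{lem:dev} at the root, $R(\widehat h_T)\le R(h^\circ)+\sqrt{2\slack/T}$. This proves \eqref{eq:gen}.

For the label complexity, the triangle inequality and the definition of $\theta_B$ give, whenever $\Pr(B)>0$ and $\emptyset\ne G\subseteq\cH$,
\begin{equation}\label{eq:dis}
 \E[w_G(x)\mid x\in B]\le2\theta_B\max_{h\in G}\rho_B(h,h_B^*).
\end{equation}
Since $p_t\le w_\cH(x_t)\le1$, each of the first $\tau$ rounds contributes at most $\min\{2\theta r_0,1\}$ to $\tau_T$.

Let $\tau\le t<T$. The final partition and the sets $\cH_{k,t}$ are $\cF_t$-measurable. Choose $g\in V_t$ that maximizes $R_k$ over $\cH_{k,t}$ on every region. Losses are nonnegative, so $\rho_k(h,h_k^*)\le R_k(h)+R_k^*\le R_k(g)+R_k^*$ for all $h\in\cH_{k,t}$. By \eqref{eq:dis},
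\begin{align*}
 \E[p_{t+1}\mid\cF_t]
 &\le\sum_{k=1}^K2\theta_k\Pr(\cX_k)\big[R_k(g)+R_k^*\big]
 \le2\theta_{\max}\big[R(g)+R(h^\circ)\big]\\
 &\le2\theta_{\max}\bigg[2R_U+\sqrt{\frac{32K\slack}{\max\{t-\tau,1\}}}\,\bigg].
\end{align*}
The last step uses Lemma~\ref{lem:iwal} when $t>\tau$, and $R(g)-R(h^\circ)\le1$ when $t=\tau$. Summing over $t$, with $\sum_{j=0}^{T-\tau-1}\max\{j,1\}^{-1/2}\le2\sqrt{T-\tau}$, proves \eqref{eq:label}.
\end{proof}

\end{document}
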